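# Near-Uniform Sample Reweighting Can Cancel Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic sample reweighting is meant to speed up training, and in practice it is combined with momentum. For smooth convex losses with a common minimizer, Sow et al. (2025) proved an $O(1/T)$ rate for reweighted gradient descent under two conditions: no weight exceeds twice the uniform weight, and the weights favor high losses. With uniform weights, momentum gives $O(1/T^2)$. We prove that this gap cannot be closed. Under the same conditions, every optimizer that uses the reweighted gradient has worst-case error at least $T^{-1-o(1)}$, even if all weights stay within one percent of uniform. The optimizer may be randomized and may see every loss and every weight. A polynomial gain over $1/T$ requires weights that are polynomially close to uniform, and such weights suffice. Least squares behaves differently. There, a momentum method of fractional order attains every exponent below $3/2$ under the original conditions, and no deterministic method has an exponent above $1.64$.

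## 1 Introduction

Training pipelines increasingly assign each sample a weight that depends on the current model. The weighted gradient is then passed to an optimizer with momentum. The two mechanisms are usually designed separately, on the premise that mild reweighting leaves the benefit of momentum intact.

Sow et al. (2025) gave a convergence theory for such weights. It covers every scheme whose weights are at most $2/M$ on $M$ samples. Their bound for gradient descent is $O(1/T)$ plus the average of a term $\delta^t$, which is nonpositive when the weights favor high losses. Their bound with momentum is only $O(1/\sqrt T)$, with a further term of uncontrolled sign. Neither reaches the $O(1/T^2)$ rate that Nesterov's method attains with no reweighting. This raises the following question:

*Can any optimizer keep an accelerated rate under dynamic reweighting, at least when the weights are close to uniform?*

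We answer it with three results.

**A Lower Bound for Every Optimizer.** For each fixed $\rho>0$, allowing weights within a factor $1\pm\rho$ of uniform lowers the optimal exponent from $2$ to $1$ (Theorem 1). Plain gradient descent is then optimal up to a subpolynomial factor. On our hard instances $\delta^t<0$ at every step, so this criterion for improvement is compatible with a quadratic slowdown.

**The Tolerance of Momentum.** Damped momentum attains $O(1/T^2+\rho/T)$ (Proposition 1). Together with Theorem 1, this shows that a polynomial gain over gradient descent is available exactly when $\rho$ is polynomially small in $T$.

**Partial Acceleration for Least Squares.** For quadratic losses the exponent decreases gradually, as $2-\Theta(\rho)$ (Theorem 2). An explicit method accelerates under the full cap $2/M$.

## 2 Related Work

**Reweighting and Optimizers.** Our setting is the full-batch setting of Sow et al. (2025). Recent work studies selection at every iteration (Wang et al., 2026) and its one-step interaction with the optimizer (Fan et al., 2026). Accelerated rates under interpolation are known for unbiased minibatches (Woodworth & Srebro, 2021). For the reweighted oracle studied here, the best bounds we know of are the $O(1/T)$ upper bound above and the classical $\Omega(1/T^2)$ lower bound (Nemirovski & Yudin, 1983).

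**Acceleration with Inexact Gradients.** D'Aspremont (2008) retains acceleration, up to an additive error, when gradient errors are small against a known compact feasible set. Lessard et al. (2016) and Vasin et al. (2023) analyze errors relative to the gradient norm. Devolder et al. (2014) prove that errors must accumulate in fast methods, using an oracle model that includes nonsmooth objectives. Kovalev et al. (2021) rule out accelerated consensus on networks whose edges appear and disappear. Neither lower bound applies to near-uniform weights. In our model, every answer is the exact gradient of a smooth convex function with the same minimizer as the objective. Its values and curvature are also within $1\pm\rho$ of those of the objective.

**Techniques.** Chain constructions and random rotations are standard (Nesterov, 2004; Woodworth & Srebro, 2016; Carmon et al., 2020). Carmon et al. (2021) insert one chain between the links of another. What is new here is a recursive insertion, produced by the weights, that preserves convexity and interpolation for every sample. Proposition 1 adapts the intermediate method of Devolder et al. (2013). Theorem 2 uses Bode's (1945) constant-phase integrator, its discretization by Lubich (1986), the small-gain argument of Zames (1966), and the shifted difference matrix of Meerschaert & Tadjeran (2004).

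## 3 Preliminaries: Reweighted Gradients & Goal

We minimize $F=\frac1M\sum_{i=1}^M f_i$ over $\mathbb R^d$, under the assumptions of Sow et al. (2025).

**Assumption 1 (Convexity).** Every $f_i$ is convex.

**Assumption 2 (Smoothness).** Every $f_i$ is $L$-smooth, meaning that $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3 (Interpolation).** Some $\theta^*$ with $\|\theta^*\|\le D$ minimizes every $f_i$. We normalize $f_i(\theta^*)=0$.

A *scheme* assigns a probability vector $w(\theta)$ to each model $\theta$. For $0<\rho\le1$, call it *$\rho$-admissible* if, for all $\theta$ and $i$,
$$
|Mw_i(\theta)-1|\le\rho,\qquad
\delta(\theta):=\sum_{i=1}^M\Big(\frac1M-w_i(\theta)\Big)f_i(\theta)\le0 .
$$
The case $\rho=1$ is exactly the cap $2/M$ together with $\delta^t\le0$. Theorem 1 of Sow et al. therefore gives error $O(LD^2/T)$ for averaged gradient descent under every admissible scheme.

A *method* makes queries $\theta^0,\dots,\theta^{T-1}$ and outputs $\theta^T$. A query at $\theta$ returns all the losses $f_i(\theta)$, all the weights $w_i(\theta)$, and the result of the weighted backward pass,
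$$
G(\theta)=\sum_{i=1}^M w_i(\theta)\nabla f_i(\theta).
$$
Memory, computation, randomness and query points are unrestricted. Let $\mathcal E(T,\rho)$ be the infimum over methods of the worst-case value of $\mathbb E F(\theta^T)/(LD^2)$. The worst case ranges over all dimensions, losses and $\rho$-admissible schemes. Our goal is to find the exponent of $T$ in $\mathcal E(T,\rho)$.

## 4 Approach

### 4.1 Technical Challenge: Every Answer Is an Exact Smooth Gradient

A first-order lower bound hides a chain of directions and reveals one per query. At unit smoothness and unit error, a chain of length $n$ needs a minimizer of squared norm $S\gtrsim n^2$. This holds for every fixed choice of weights, because Nesterov's method applies. To rule out acceleration we need $S\approx n$, and the whole gain must come from small changes in the weights.

We proceed recursively. Suppose we have a chain of length $n$ and squared radius $S$. We build an outer chain of $k\le S$ links whose partial derivatives are clipped. Clipping lets a small change of weights replace the next link by an orthogonal decoy. Recovering the link from its decoy requires traversing a copy of the old chain. The new length is about $kn$, and the new squared radius is $kS$ times a factor independent of $k$. Thus $S$ can be squared at each stage while $S/n$ grows slowly.

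### 4.2 The Optimal Rate under Reweighting

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\rho\in(0,1]$, let $L,D>0$, and let $T,J\ge1$ be integers. For every method there are $M\le C^JT^3$ losses satisfying Assumptions 1–3, in some finite dimension, and a $\rho$-admissible scheme such that, with probability at least $9/10$,*
$$
F(\theta^T)\ \ge\ \frac{\rho^{4J}}{(CJ)^{6J}}\cdot\frac{LD^2}{T^{\,1+1/(2^J-1)}} .
$$

*Proof.* See Appendices A.1–A.3. ∎

Three consequences follow.

(i) The choices $J=2$ and $J=3$ give exponents $4/3$ and $8/7$. For fixed $\rho$, taking $J=\lceil\log_2\log_2T\rceil+1$ gives the lower bound $LD^2T^{-1}(\log T)^{-O(\log\log\log T)}$.

(ii) On the same losses, Nesterov's method with uniform weights reaches that accuracy in $T^{1/2+o(1)}$ steps.

(iii) The hard scheme down-weights only samples whose loss is zero. It has $\delta(\theta)<0$ at every nonoptimal point.

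Momentum does help when $\rho$ is very small.

**Proposition 1.** *For all $T\ge1$ and $\rho\in(0,1]$, we have $\mathcal E(T,\rho)=O(1/T^2+\rho/T)$.*

*Proof.* See Appendix A.4. ∎

**Corollary 1.** *If $\rho=T^{-o(1)}$, and in particular if $\rho>0$ is fixed, then $\mathcal E(T,\rho)=T^{-1-o(1)}$. If $\rho\le T^{-\Omega(1)}$, then $\mathcal E(T,\rho)\le T^{-1-\Omega(1)}$.*

*Proof.* For the lower bound, apply Theorem 1 with each fixed $J$ and then let $J\to\infty$. Both upper bounds follow from Proposition 1. ∎

**Scope.** Theorem 1 concerns the class of schemes that the existing theory covers. It is not a lower bound for a particular rule such as the LinUpper rule of Sow et al.

Some admissible rules do preserve acceleration. Take $w_i\propto\psi(f_i)$ for a fixed nondecreasing $C^1$ function with $1\le\psi\le2$ and $\ell\psi'(\ell)\le1$. Undoing the normalization gives the gradient of $\frac1M\sum_i\int_0^{f_i}\psi$. This function is convex and lies between $F$ and $2F$. It is $4L$-smooth because $\|\nabla f_i\|^2\le2Lf_i$, so Nesterov's method applies. Theorem 1 shows that any accelerated guarantee must use some such structure beyond the size of the weights and the sign of $\delta$.

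## 5 Analysis of Reweighted Least Squares

The clipping in Section 4.1 is nonquadratic, and some nonquadratic feature is necessary. In this section
$$
f_i(\theta)=\tfrac12(\theta-\theta^*)^\top H_i(\theta-\theta^*),\qquad H_i\succeq0,\qquad \|\theta^*\|\le D,
$$
and only the average $F$ is required to be $L$-smooth.

**Algorithm 1 (Fractional momentum).** Given $p\in(1,2)$ and $\eta>0$, define $c_j$ by $\sum_{j\ge0}c_j\zeta^j=(1-\zeta)^{-p}$. For $t=0,\dots,T-1$, query
$$
\theta^t=-\frac{\eta}{t+1}\sum_{j<t}c_{t-1-j}\,(j+1)\,G(\theta^j).
$$
Output the average $\theta^T$ of these points with weights proportional to $(t+1)^2$.

**Theorem 2.** *Fix $\rho\in(0,1]$ and $p\in(1,2)$.*

*(a) If $p<2-\frac2\pi\arctan\rho$, then Algorithm 1, with $\eta L$ a suitable constant depending on $p$ and $\rho$, satisfies $F(\theta^T)=O_{p,\rho}(LD^2/T^p)$ under every $\rho$-admissible scheme.*

*(b) If $p>2-\frac2\pi\arctan\frac{2\rho}{\pi}$, then for every $T$, every deterministic method has $F(\theta^T)=\Omega_p(LD^2/T^p)$ on some least-squares problem with some $\rho$-admissible scheme.*

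*Proof.* See Appendices A.5 and A.6. ∎

For the cap $2/M$, the two thresholds are $3/2$ and $1.639\ldots$. As $\rho\to0$, both are $2-\Theta(\rho)$. An analysis restricted to quadratics would therefore suggest that mild reweighting is nearly harmless. Theorem 1 shows that this fails already for convex losses.

## 6 Conclusion

For smooth convex interpolating losses, the optimal rate under capped dynamic reweighting is $T^{-1-o(1)}$, however tight the fixed cap around uniform. On least squares, part of the acceleration survives. Our lower bounds concern full-batch gradients and worst-case admissible schemes. We leave open the exact exponent for least squares, and whether weights that are always ordered like the losses permit acceleration.

## References

- N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.
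- H. Bode. *Network Analysis and Feedback Amplifier Design*. 1945.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I and II. *Math. Program.*, 2020 and 2021.
- A. d'Aspremont. Smooth optimization with approximate gradient. *SIAM J. Optim.*, 2008.
- O. Devolder, F. Glineur, Y. Nesterov. Intermediate gradient methods for smooth convex problems with inexact oracle. CORE Discussion Paper, 2013.
- O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.
- S. Fan, A. Abdollahpoorrostam, M. Jaggi. OptiSelect: How does the optimizer shape data curriculum? arXiv:2610.03432, 2026.
- D. Kovalev, E. Gasanov, A. Gasnikov, P. Richtárik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. *NeurIPS*, 2021.
- L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
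- C. Lubich. Discretized fractional calculus. *SIAM J. Math. Anal.*, 1986.
- M. Meerschaert, C. Tadjeran. Finite difference approximations for fractional advection–dispersion flow equations. *J. Comput. Appl. Math.*, 2004.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. 1983.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. 2004.
- D. Sow, H. Woisetschläger, S. Bulusu, S. Wang, H.-A. Jacobsen, Y. Liang. Dynamic loss-based sample reweighting for improved large language model pretraining. *ICLR*, 2025.
- A. Vasin, A. Gasnikov, P. Dvurechensky, V. Spokoiny. Accelerated gradient methods with absolute and relative noise in the gradient. *Optim. Methods Softw.*, 2023.
- S. Wang et al. OPUS: Towards efficient and principled data selection in large language model pre-training in every iteration. arXiv:2602.05400, 2026.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
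- B. Woodworth, N. Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. *NeurIPS*, 2021.
- G. Zames. On the input-output stability of time-varying nonlinear feedback systems. *IEEE Trans. Automat. Control*, 1966.

# Appendix

## A Proofs

### A.1 Three Lemmas

**Lemma 1 (Clipped chain).** *For each $k\ge1$ there is a norm $h$ on $\mathbb R^{k+1}$ such that:*

1. *$h(r)\ge\|r\|_\infty$, and $h^2/2$ is $16k$-smooth;*
2. *$|\partial_l(h^2/2)(r)|\le3h(r)$ for every $l$;*
3. *if $r_l=r_{l+1}=\dots=r_{k+1}$, then $\partial_{l'}(h^2/2)(r)=0$ for all $l'>l$.*

*Proof.* Put $\Delta r=(r_1,r_2-r_1,\dots,r_{k+1}-r_k)$ and define the norm $h$ by
$$
\tfrac12h(r)^2=\min_y\big\{\|y\|_1^2+(k+1)\|\Delta r-y\|_2^2\big\}.
$$
At the minimizing $y$,
$$
\|r\|_\infty\le\|\Delta r\|_1\le\|y\|_1+\sqrt{k+1}\,\|\Delta r-y\|_2\le h(r).
$$
As a function of $\Delta r$, the minimum is a $2(k+1)$-smooth Moreau envelope. Since $\|\Delta\|\le2$, part 1 follows.

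Taking $y=\Delta r$ shows that $h(e_l)\le2\sqrt2$, which gives part 2.

The envelope is even in each coordinate of $\Delta r$. Its partial derivative therefore vanishes in every coordinate where $\Delta r$ is zero, which gives part 3. ∎

Define
$$
\varphi(P,X)=\tfrac12\Big(\sqrt{P^2+X^2}+X/2\Big)^2\ \ge\ P^2/8 .
$$

**Lemma 2 (Tilted norm).** *Let $P$ be a norm with $P^2/2$ being $L_0$-smooth, and let $X$ be linear. Then $\varphi(P,X)$ is convex and $3(L_0+\|\nabla X\|^2)$-smooth. Away from the origin,*
$$
\nabla\varphi(P,X)=A\,\nabla(P^2/2)+B\,\nabla X,
$$
*where $|A-1|\le\frac12\min\{1,|X|/P\}$ and $|B-P/2|\le3|X|$.*

*Proof.* Let $Y=\sqrt{P^2+X^2}$. The function $Y+X/2$ is convex and nonnegative, so its square is convex. Differentiation gives
$$
A=1+\frac{X}{2Y},\qquad B=\frac Y2+\frac{5X}4+\frac{X^2}{2Y},
$$
and the two bounds follow. The gradient is continuous everywhere and locally Lipschitz away from the origin. Almost everywhere, the Hessian is
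$$
(\nabla Y+\tfrac12\nabla X)^{\otimes2}+(Y+\tfrac12X)\nabla^2Y\ \preceq\ 2\nabla^2(Y^2/2)+\tfrac12(\nabla X)^{\otimes2}.
$$
This proves the smoothness bound. ∎

**Lemma 3 (Balancing).** *Let $\tau\in\{\pm1\}^k$ have unbiased, four-wise independent coordinates on a finite probability space. Let $0<\lambda<1$, and let $R$ be a random vector on that space with $\mathbb E|\langle y,R\rangle|\le\lambda\|y\|/4$ for all $y$. Then some random variable $w\in[1-\lambda,1+\lambda]$ satisfies $\mathbb E[w(\tau+R)]=0$.*

*Proof.* For a unit vector $y$, the variable $\langle y,\tau\rangle$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality gives $\mathbb E|\langle y,\tau\rangle|\ge1/\sqrt3$. The attainable means form a compact convex set, whose support function at $y$ is
$$
\mathbb E\langle y,\tau+R\rangle+\lambda\,\mathbb E|\langle y,\tau+R\rangle|\ \ge\ -\frac\lambda4+\lambda\Big(\frac1{\sqrt3}-\frac14\Big)>0 .
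$$
Hence the set contains zero. ∎

Such signs exist on a uniform probability space with $O(k^2)$ points (Alon et al., 1986).

### A.2 The Recursive Chain

Fix $J$ and $\rho$, and set
$$
\lambda=\frac{\rho}{30J},\qquad\gamma=\frac{\lambda}{144},\qquad\beta=\frac{\gamma^2}{J}.
$$
A *chain of level $j$*, for $0\le j\le J$, consists of:

- a Euclidean space $Z$ with subspaces $E_0\subset\dots\subset E_n=Z$, where $\dim E_t=t$;
- vectors $s,u\in Z$ and a norm $P$ on $Z$;
- finitely many nonnegative convex functions $f_\sigma$ on $Z$ that vanish at zero.

Write $S=\|s\|^2$, and let $\mathbb E_\sigma$ denote the uniform average. We require four properties.

**(C1)** $u\perp E_{n-1}$, $\langle u,s\rangle=1$, and $\|u\|^2\le2/S$.

**(C2)** $|\langle u,z\rangle|\le P(z)$ and $|\langle s,z\rangle|/S\le2P(z)$ for all $z$.

**(C3)** $P^2/2$ is $(j+1)$-smooth, and each $f_\sigma$ is $9j^2$-smooth.

**(C4)** For every $t<n$, every $z\in\mathbb Rs+E_t$ and every $\kappa\in[0,2(J-j)+1]$, there are positive weights with $\mathbb E_\sigma w_\sigma=1$ and $\max w/\min w\le\big(\frac{1+\lambda}{1-\lambda}\big)^j$ such that
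$$
\kappa\nabla(P^2/2)(z)+\mathbb E_\sigma[w_\sigma\nabla f_\sigma(z)]\in E_{t+1}. \tag{1}
$$

For any $S\ge1$, a chain of level zero is given by $Z=\mathbb R$, $s=\sqrt S$, $u=1/\sqrt S$, $P(z)=|uz|$, and the single function $f=0$.

**Lemma 4.** *Let $1\le j\le J$. From a chain of level $j-1$ with parameters $n',S'$ and an integer $1\le k\le S'$, one can construct a chain of level $j$ with*
$$
n=k(n'+1)+1,\qquad S=2kS'/\beta^2 .
$$
*The number of functions is multiplied by $O(k^2)$.*

*Proof.* Primes denote the objects of the given chain.

**One block.** Put $a=u'+s'/S'$. By (C1) and (C2),
$$
\|a\|^2\le5/S',\qquad|\langle a,\xi\rangle|\le3P'(\xi).
$$
In $\mathcal B=Z'\oplus\mathbb R$, define a link, its decoy and a target:
$$
v=\beta\Big(u',\frac1{\sqrt{S'}}\Big),\qquad
\tilde v=\beta\Big(-\frac{s'}{S'},\frac1{\sqrt{S'}}\Big),\qquad
b=\Big(0,\frac{\sqrt{S'}}\beta\Big).
$$
They satisfy
$$
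\langle v,\tilde v\rangle=0,\qquad\langle v,b\rangle=1,\qquad v-\tilde v=\beta(a,0). \tag{2}
$$
Let $\mathcal B_0=\{0\}$ and $\mathcal B_{m+1}=\mathbb R\tilde v+(E'_m\times\{0\})$ for $0\le m\le n'$. Then $\mathcal B_{n'+1}=\mathcal B$ and $v\perp\mathcal B_{n'}$.

**The new chain.** Let $Z=\mathcal B^k\oplus\mathbb R$. Write $z=(z_1,\dots,z_k,z_{k+1})$, and let $\xi_l$ be the $Z'$-component of $z_l$ for $l\le k$. The subspaces $E_t$ fill the first block along $(\mathcal B_m)$, then the second block, and so on. The last coordinate is added at the end. Set
$$
s=\big(b,\dots,b,\sqrt{S/2}\big),\qquad u=\big(0,\dots,0,\sqrt{2/S}\big).
$$
Then $\|s\|^2=S$ and (C1) holds.

Let $r_l=\langle v,z_l\rangle$ for $l\le k$, and let $r_{k+1}=\langle u,z\rangle$. With $\tau$ ranging over a four-wise independent space of size $O(k^2)$, define
$$
P(z)^2=h(r)^2+\sum_{l=1}^kP'(\xi_l)^2,\qquad
X_\tau(z)=\gamma\sum_{l=1}^k\tau_l\langle a,\xi_l\rangle,
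$$
$$
f_{\tau,\sigma}(z)=\varphi\big(P(z),X_\tau(z)\big)+\sum_{l=1}^kf'_\sigma(\xi_l).
$$
The function $P$ is a norm, because $r$ and the $\xi_l$ determine $z$. Each $f_{\tau,\sigma}$ is convex, nonnegative and zero at the origin.

**Property (C2).** We have $|r_l|\le P$ for all $l$, and $|\langle u',\xi_l\rangle|\le P$ for $l\le k$. Both claims follow, the second from the identity
$$
\frac{\langle s,z\rangle}{S}=\frac1{2k}\sum_{l=1}^k\big(r_l-\beta\langle u',\xi_l\rangle\big)+\frac{r_{k+1}}2 .
$$

**Property (C3).** The map $z\mapsto r$ has squared norm at most $3\beta^2/S'$. Thus $h(r)^2/2$ has smoothness at most $48\beta^2k/S'\le1$. The blocks are orthogonal, so $P^2/2$ is $(j+1)$-smooth.

Also $\|\nabla X_\tau\|^2\le5\gamma^2k/S'\le1$. By Lemma 2, each $f_{\tau,\sigma}$ has smoothness at most $3(j+2)+9(j-1)^2\le9j^2$.

**Property (C4).** The cases $z=0$ and $t=n-1$ are trivial. Otherwise $E_t$ consists of the first $l-1$ blocks together with $\mathcal B_m$ in block $l$, for some $l\le k$ and $0\le m\le n'$. Since $z\in\mathbb Rs+E_t$ and $v\perp\mathcal B_m$,
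$$
r_l=r_{l+1}=\dots=r_{k+1},\qquad\xi_{l'}=0\quad(l'>l). \tag{3}
$$
Moreover, $\xi_l=0$ if $m=0$, and $\xi_l\in\mathbb Rs'+E'_{m-1}$ if $m\ge1$.

Let $g=\partial_l(h^2/2)(r)$, so that $|g|\le3P$. Let $A_\tau,B_\tau$ be the coefficients from Lemma 2 at $z$. We first find weights $w_\tau$ such that, in $\mathbb R^k$,
$$
\mathbb E_\tau\Big[w_\tau\big(\gamma B_\tau\tau+\beta(\kappa+A_\tau)g\,e_l\big)\Big]=0. \tag{4}
$$
After division by $\gamma P/2$, the vector in parentheses is $\tau+R$, where
$$
R=\Big(\frac{2B_\tau}P-1\Big)\tau+\frac{2\beta(\kappa+A_\tau)g}{\gamma P}\,e_l .
$$
Pairwise independence gives $\mathbb EX_\tau^2\le9\gamma^2P^2$. Also $\kappa+A_\tau\le3J$. By Lemma 2 and Cauchy–Schwarz,
$$
\mathbb E|\langle y,R\rangle|\le\Big(18\gamma+\frac{18J\beta}\gamma\Big)\|y\|=\frac\lambda4\|y\|.
$$
Lemma 3 now gives (4). Rescale these weights to have mean one.

Put $\kappa'=\kappa+\mathbb E[w_\tau A_\tau]$, which lies in the range allowed at level $j-1$. Use (C4) at that level to choose $w'_\sigma$ with
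$$
\Gamma':=\kappa'\nabla(P'^2/2)(\xi_l)+\mathbb E_\sigma[w'_\sigma\nabla f'_\sigma(\xi_l)]\in E'_m .
$$
For $m=0$, uniform weights give $\Gamma'=0$.

The product weights $w_\tau w'_\sigma$ have mean one and the required ratio. With them, the vector in (1) equals
$$
\kappa'\nabla(P^2/2)+\mathbb E_\tau[w_\tau B_\tau\nabla X_\tau]+\sum_{l'=1}^k\mathbb E_\sigma\big[w'_\sigma\nabla_zf'_\sigma(\xi_{l'})\big].
$$
By (3), (4) and part 3 of Lemma 1, it vanishes in every block after $l$ and in the last coordinate. By (2) and (4), its component in block $l$ is
$$
\kappa'g\,v-\beta\kappa'g\,(a,0)+(\Gamma',0)=\kappa'g\,\tilde v+(\Gamma',0)\in\mathcal B_{m+1}.
$$
The vector therefore lies in $E_{t+1}$. ∎

### A.3 Proof of Theorem 1

**Step 1: Parameters.** Choose $m$ with $T<2^m\le2T$, and let $m_0=\lceil m/(2^J-1)\rceil$. Write $m=m_1+\dots+m_J$ with integers $0\le m_j\le m_0+\dots+m_{j-1}$. A greedy choice works, since the largest attainable sum is $(2^J-1)m_0$.

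Start with $S=2^{m_0}$ at level zero, and apply Lemma 4 with $k=2^{m_j}$ at level $j$. The condition $k\le S'$ holds each time. The final chain has $T<n\le2\cdot3^JT$, at most $C^JT^2$ functions, and
$$
S=(2/\beta^2)^J2^{m_0+m}\le8\,(2/\beta^2)^J\,T^{1+1/(2^J-1)}. \tag{5}
$$

**Step 2: The losses.** Identify $Z$ with the first $n$ coordinates of $\mathbb R^d$, so that $E_t=\operatorname{span}(e_1,\dots,e_t)$. For $x=(x_Z,x_\perp)$, put
$$
z=x_Z-s,\qquad\tilde P^2=P(z)^2+\|x_\perp\|^2 .
$$
For a small $\varepsilon\in(0,1]$, take three groups of losses:

- (I) the functions $f_\sigma(z)$;
- (II) the $2n$ functions $\varphi(\tilde P,\pm\varepsilon\langle e_i,z\rangle)$, for $i\le n$;
-, as group (III), the zero function.

Repeat the members of each group equally often so that the groups have the same size. After enlarging $C$, this gives $M\le C^JT^3$ losses. All are convex and $9J^2$-smooth, and all attain their minimum value zero at $x=s$.

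For $t<n$, let $x_{>t}$ be the projection of $x$ onto coordinates $t+1,\dots,n$. Call $x$ *$t$-aligned* if $\|x_{>t}\|\le\nu\|x\|$.

**Lemma 5.** *There are $\varepsilon,\nu>0$, independent of $d$, and a $\rho$-admissible scheme such that every $t$-aligned $x$ satisfies*
$$
F(x)\ge1/96,\qquad G(x)\in E_{t+1}+\mathbb Rx .
$$

*Proof.* In this proof, implicit constants may depend on the chain, but not on $d,x,\varepsilon,\nu$. Equivalence of norms on $Z$ gives $\|x-s\|=O(\tilde P)$.

Since $\langle u,s\rangle=1$ and $u$ is parallel to $e_n$, alignment and (C2) give $1\le\tilde P+O(\nu\|x\|)$. Also $\|x\|=O(1+\tilde P)$. For small $\nu$, it follows that $\|x\|=O(\tilde P)$ and $\tilde P\ge1/2$. Each loss in group (II) is then at least $1/32$, so $F(x)\ge1/96$.

Let $z^\circ=z-x_{>t}$, which lies in $-s+E_t$. Give group (I) the weights from (C4) at $z^\circ$ with $\kappa=1$. Holding these weights fixed, let $\Gamma(\cdot)$ be the left side of (1). Then $\Gamma(z^\circ)\in E_{t+1}$. Since $\Gamma$ is Lipschitz, the vector
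$$
y=x_{>t}+\Gamma(z^\circ)-\Gamma(z)\in Z
$$
has norm $O(\nu\tilde P)$.

The two gradients of pair $i$ in group (II) are $A_\pm\nabla(\tilde P^2/2)\pm\varepsilon B_\pm e_i$. Here $A_\pm=1+O(\varepsilon)$ and $B_\pm=(1+O(\varepsilon))\tilde P/2$. The equations
$$
w_+A_++w_-A_-=2,\qquad\varepsilon(w_+B_+-w_-B_-)=2ny_i
$$
have a solution $w_\pm=1+O(\varepsilon+\nu/\varepsilon)$. Choose $\varepsilon$, and then $\nu$, so small that $|w_\pm-1|\le\lambda$.

The mean weighted gradient of group (II) is now $\nabla(\tilde P^2/2)+y$. Adding that of group (I) gives
$$
\Gamma(z)+x_\perp+y=\Gamma(z^\circ)+x_\perp+x_{>t}\in E_{t+1}+\mathbb Rx .
$$

All weights chosen so far lie in $[e^{-\rho/10},e^{\rho/10}]$. Multiply them by $e^{\rho/5}$, which places them in $(1,1+\rho/2]$. Give group (III) the common weight that makes the overall mean one. That weight lies in $[1-\rho,1)$. Dividing by $M$ yields admissible weights with $\delta(x)<0$.

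To define the scheme at $x$, use the least $t$ for which $x$ is $t$-aligned. Taking least-norm weights in Lemma 3 makes the choice measurable. At all other points, use weights $(1+\rho/2)/M$ on groups (I) and (II), and $(1-\rho)/M$ on group (III). ∎

**Step 3: Random rotation.** Fix the random seed of the method. Draw a Haar orthogonal matrix $U$, and evaluate the losses and the scheme at $x=U\theta$.

In round $t=0,\dots,T$, reveal first $x^t=U\theta^t$ and then $U^\top e_{t+1}$. Stop if $x^t$ is not $t$-aligned. Until then, Lemma 5 shows that the revealed information determines every oracle answer, and hence the next query.

Let $K$ be the span of the vectors $x^t$ and $e_{t+1}$ processed so far, and let $\Pi$ project onto $K$. The history determines $U^\top$ on $K$. By Haar invariance, its restriction to $K^\perp$ is conditionally a uniform isometry onto $(U^\top K)^\perp$. Consider
$$
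\Phi=\sum_{i\le n,\ e_i\text{ not yet processed}}\|\Pi e_i\|^2,
$$
which is initially zero.

Processing $x^t$ either leaves $K$ unchanged or adds a uniform unit vector of $K^\perp$. The expected increase of $\Phi$ is at most $n/(d-2T)$.

Processing $e_{t+1}$ removes the term $q=\|\Pi e_{t+1}\|^2$. If $K$ grows, its new unit vector has squared inner product $1-q$ with $e_{t+1}$. That vector therefore adds at most $q$ to the remaining terms, so $\Phi$ does not increase.

The total increase thus has expectation at most $(T+1)n/(d-2T)$. For large $d$, Markov's inequality gives $\Phi\le\nu^2$ throughout, with probability at least $9/10$. Once $x^t\in K$, we have $\|x^t_{>t}\|^2\le\Phi\|x^t\|^2$. On this event the process never stops early, and the output has loss at least $1/96$.

Average over the seed and fix a rotation for which the probability is at least $9/10$. For this instance $LD^2=9J^2S$, so
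$$
F(\theta^T)\ge\frac{LD^2}{864J^2S}.
$$
Substituting (5) and $\beta=\rho^2/(4320^2J^3)$ gives the stated bound. Rescaling the argument and the values of the losses gives any prescribed $L$ and $D$. ∎

### A.4 Proof of Proposition 1

For $\rho>1/2$, use the gradient descent bound recalled in Section 3. Otherwise set
$$
j_t=\min\{t+1,1/\rho\},\qquad a_t=\frac{j_t}{32L},\qquad b_t=La_t^2,\qquad y^0=z^0=0,
$$
and iterate
$$
\theta^t=\frac{b_ty^t+a_tz^t}{b_t+a_t},\qquad
y^{t+1}=\theta^t-\frac{G(\theta^t)}L,\qquad
z^{t+1}=z^t-a_tG(\theta^t).
$$
Let $F_t=\sum_iw_i(\theta^t)f_i$ and $V_t=\frac12\|z^t-\theta^*\|^2$. Convexity gives
$$
(b_t+a_t)F_t(\theta^t)\le b_tF_t(y^t)+V_t-V_{t+1}+\tfrac12a_t^2\|G(\theta^t)\|^2 .
$$
Smoothness gives $F_t(y^{t+1})\le F_t(\theta^t)-\|G(\theta^t)\|^2/(2L)$. Since $(1-\rho)F\le F_t\le(1+\rho)F$,
$$
(1-\rho)(b_t+a_t)F(y^{t+1})+V_{t+1}\le(1+\rho)b_tF(y^t)+V_t .
$$
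We have $(1+\rho)(j_t+1)^2-(1-\rho)j_t^2\le7j_t$. Hence $(1+\rho)b_{t+1}\le(1-\rho)b_t+a_t/4$. Telescoping yields
$$
\tfrac14\sum_{t<T}a_tF(y^{t+1})\le V_0+(1+\rho)b_0F(0)\le D^2 .
$$
Finally, $\sum_{t<T}a_t\ge T\min\{T,1/\rho\}/(64L)$. The $a_t$-weighted average of the points $y^{t+1}$ therefore has the claimed error. ∎

### A.5 Proof of Theorem 2(a)

Put $H=\frac1M\sum_iH_i$, $\alpha=\arctan\rho$, $\kappa=1+\rho^2$, and
$$
y_t=(t+1)H^{1/2}(\theta^t-\theta^*).
$$
The weighted Hessian at step $t$ is $H^{1/2}(I+W_t)H^{1/2}$ for some $W_t$ with $\|W_t\|\le\rho$. The condition $\delta\le0$ says that $\langle W_ty_t,y_t\rangle\ge0$. Consequently, with $v_t=(W_t-\rho^2I)y_t/\kappa$,
$$
(t+1)G(\theta^t)=\kappa H^{1/2}(y_t+v_t),\qquad\|v_t\|\le\sin\alpha\,\|y_t\| .
$$
Algorithm 1 becomes
$$
y_t=-(t+1)H^{1/2}\theta^*-\eta\kappa H\sum_{j<t}c_{t-1-j}(y_j+v_j).
$$
Extend this recursion to all $t$ by setting $v_t=0$ for $t\ge T$. Let $\hat y,\hat v$ be the generating functions, and let $q=(1-\zeta)^p/(\eta\kappa\zeta)$. In an eigendirection of $H$ with eigenvalue $\mu\in[0,L]$,
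$$
\hat y_\mu=-\frac{q\sqrt\mu}{q+\mu}\,\frac{\theta^*_\mu}{(1-\zeta)^2}-\frac{\mu}{q+\mu}\,\hat v_\mu . \tag{6}
$$

Choose
$$
\chi=\tfrac12(\pi-\alpha-p\pi/2)>0,\qquad\eta=\frac{(\sin\chi)^p}{2\kappa L},\qquad\sigma=\sin(\alpha+\chi).
$$
Since $\alpha+\chi<\pi/2$, we have $\sigma>\sin\alpha$. We claim that, for $0<|\zeta|<1$,
$$
|q+\mu|\ge\sigma\max\{\mu,|q|/2\}. \tag{7}
$$
If $|q|\ge2L$, this follows from the triangle inequality. Otherwise $|1-\zeta|\le\sin\chi$, so $|\arg\zeta|\le\chi$. Then $|\arg q|\le p\pi/2+\chi=\pi-(\alpha+\chi)$, which gives (7).

In particular, $\hat y$ is analytic in the unit disc. Let $\|\cdot\|_r$ be the normalized $L^2$ norm on the circle of radius $r=1-1/(2T)$. By (7), the first term of (6) has squared modulus at most $2\sigma^{-2}|q|\,|1-\zeta|^{-4}(\theta^*_\mu)^2$. The mean of $|1-\zeta|^{p-4}$ on this circle is $O(T^{3-p})$. Parseval's identity gives $\|\hat v\|_r\le\sin\alpha\,\|\hat y\|_r$. Therefore
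$$
\|\hat y\|_r\le O_{p,\rho}\big(\sqrt{LD^2T^{3-p}}\big)+\frac{\sin\alpha}{\sigma}\|\hat y\|_r .
$$
Absorb the last term, and use $r^{2t}\ge1/4$ for $t<T$. This gives
$$
\sum_{t<T}(t+1)^2F(\theta^t)=O_{p,\rho}(LD^2T^{3-p}).
$$
Convexity of $F$ completes the proof. ∎

### A.6 Proof of Theorem 2(b)

**A nonsymmetric chain.** Let $\alpha=(1-p/2)\pi$, so that $\tan\alpha<2\rho/\pi$. Write $(1-\zeta)^p=\sum_l\bar c_l\zeta^l$, with $\bar c_l=0$ for $l<0$. The binomial coefficients satisfy $\bar c_0=1$ and $\sum_l\bar c_l=0$. Up to positive factors depending on $p$, we have $\bar c_l\asymp l^{-1-p}$ for $l\ge2$, and $c_l\asymp(l+1)^{p-1}$.

Let $n=4T$, and define $N\in\mathbb R^{n\times n}$ and $s\in\mathbb R^n$ by
$$
N_{ij}=-\bar c_{j-i+1},\qquad s_j=c_{n-j}.
$$
The two coefficient sequences are convolution inverses, so $Ns\in E_1$. Also $NE_t\subset E_{t+1}$. Thus $x\in E_t$ implies $N(x-s)\in E_{t+1}$.

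Extending $z\in\mathbb R^n$ by zeros,
$$
\langle z,Nz\rangle=\tfrac12\sum_{l\ne1}\bar c_l\sum_{i\in\mathbb Z}(z_i-z_{i+l-1})^2 . \tag{8}
$$
Hence $H=(N+N^\top)/2$ is positive definite.

The Toeplitz symbol of $N$ is $-e^{-i\omega}(1-e^{i\omega})^p$. Its modulus is at most $4$, and its argument is $(1-p/2)(\pi-\omega)\in[-\alpha,\alpha]$ for $0<\omega<2\pi$. Thus $\|H\|\le4$, and $|\operatorname{Im}z^*Nz|\le\tan\alpha\cdot z^*Hz$ for complex $z$. It follows that
$$
N=H^{1/2}(I+K)H^{1/2},\qquad K^\top=-K,\qquad\|K\|\le\tan\alpha .
$$

For $x\in E_T$, put $z=x-s$. In (8), keep only the $T^2$ pairs with one index in $(T,2T]$ and the other in $(n,n+T]$. This gives $\langle z,Hz\rangle=\Omega_p(T^{p-1})$. Since $\|s\|^2=O_p(T^{2p-1})$,
$$
\langle x-s,H(x-s)\rangle=\Omega_p(\|s\|^2/T^p). \tag{9}
$$

**Realizing the chain by weights.** Let $\xi$ be standard Gaussian in $\mathbb R^n$, let $y$ be a unit vector, and let $(a,v)\in\mathbb R\times\mathbb R^n$. Write $v_\perp$ for the part of $v$ orthogonal to $y$. Testing against $\operatorname{sign}(\langle\xi,y\rangle\langle\xi,v_\perp\rangle)$ gives
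$$
\mathbb E\,|a+\langle\xi,y\rangle\langle\xi,v\rangle|\ge\tfrac2\pi\|v_\perp\| .
$$
The left side is continuous and positive on the compact set $\|y\|=\|(a,v)\|=1$. By the uniform law of large numbers, a large whitened Gaussian sample therefore gives $\xi_1,\dots,\xi_M$ with $\frac1M\sum_i\xi_i\xi_i^\top=I$ and, for all such $y,a,v$,
$$
\frac\rho M\sum_i|a+\langle\xi_i,y\rangle\langle\xi_i,v\rangle|\ge\tan\alpha\,\|v_\perp\|\ge\langle v,Ky\rangle .
$$
Here the left side is the support function of the convex set
$$
\Big\{\tfrac1M\sum_i\omega_i\big(1,\langle\xi_i,y\rangle\xi_i\big):|\omega_i|\le\rho\Big\}.
$$
This set therefore contains $(0,Ky)$.

Define $f_i(x)=\frac12\langle\xi_i,H^{1/2}(x-s)\rangle^2$. For $x\ne s$, let $y$ be the direction of $H^{1/2}(x-s)$, and use the corresponding weights $w_i=(1+\omega_i)/M$. At $x=s$, use uniform weights. These weights sum to one and give $G(x)=N(x-s)$. They also give $\delta(x)=0$, because $\langle Ky,y\rangle=0$.

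**Resisting the method.** Embed the problem in $\mathbb R^{n+T+1}$ through orthonormal vectors $u_1,\dots,u_n$, with $x_j=\langle u_j,\theta\rangle$. After query $\theta^t$, choose $u_{t+1}$ orthogonal to $\theta^0,\dots,\theta^t$ and to $u_1,\dots,u_t$. After the output, choose the remaining vectors orthogonal to all queries and to the output.

Then $x^t\in E_t$, and each answer uses only vectors already chosen. The output satisfies $x^T\in E_T$, so (9) applies. Rescaling gives the stated $L$ and $D$. ∎
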